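# APPROXIMATE KKT CONDITIONS AND THE WEAK SLOPE: OPTIMAL ONE-LEVEL REFORMULATIONS OF GENERALIZED BILEVEL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Karush–Kuhn–Tucker (AKKT) points of a bilevel problem with a variational-inequality lower level depend on its one-level reformulation. We determine the points that no reformulation can remove. We assume that the objective is locally Lipschitz and that the feasible set is a closed neighborhood retract, for instance a closed semialgebraic set. We admit all locally Lipschitz reformulations whose auxiliary variables range over convex, locally bounded sets, and we write the AKKT conditions with the Clarke subdifferential. We prove that the supremum of the AKKT residuals over these reformulations equals the weak slope of metric critical point theory. Moreover, one reformulation, with a linear objective and a single $C^\infty$ constraint, has exactly the points of zero weak slope as its AKKT points. The construction adds variables that vanish on the feasible set, and a knotted example shows that, for a fixed objective, they cannot be omitted. Finally, it is undecidable whether a given point is an AKKT point of every reformulation, even for a linear objective and a strongly monotone affine lower level over a cube.

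**Keywords.** Approximate KKT conditions; Bilevel optimization; Gap function; Undecidability; Variational inequality; Weak slope.

## 1. INTRODUCTION

In a generalized bilevel optimization problem, the upper-level decision $x$ is a parameter of a variational inequality that the lower-level variable $y$ must solve. The problem reads

$$\min_{x,y}\ f(x,y)\quad\text{subject to}\quad x\in X,\ y\in S(x), \tag{1.1}$$

where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$, $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$, and

$$S(x)=\{y\in Y(x):\ \langle F(x,y),y-z\rangle\le0\ \ \forall z\in Y(x)\}.$$

Here $X=\{x:g(x)\le0\}$ and $Y(x)=\{y:G(x,y)\le0\}$ for vector-valued maps $g$ and $G$. We write $w=(x,y)$ and $d=n+m$, and we denote the feasible set of (1.1) by $\Theta\subset\mathbb R^d$.

Optimality conditions for (1.1) are usually derived from a one-level reformulation. A classical choice [2] adds to $g\le0$ and $G\le0$ the constraint $\varphi_{GF}\le0$, where

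$$\varphi_{GF}(x,y)=\sup\{\langle F(x,y),y-z\rangle:\ z\in Y(x)\}$$

is the gap function. Since such constraints are degenerate, it is natural to use the approximate KKT (AKKT) conditions of [3, 4], which hold at local minimizers without a constraint qualification. El Idrissi, Kalmoun and Lafhim [1] introduced AKKT conditions for the gap reformulation of (1.1). They gave conditions under which AKKT points are KKT points, including boundedness of the gap multipliers, and they asked for weaker ones.

The strength of the AKKT conditions depends on how $\Theta$ is described. For a fixed smooth description, the cone-continuity property is the weakest condition under which AKKT implies KKT for all objectives [5]. For complementarity constraints, the weakness of the usual conditions led to the specialized ones of [6]. Bai, Zeng and Zhang [7] showed that, under Mangasarian–Fromovitz-type qualifications, the AKKT points of a regularized gap reformulation are C-stationary but need not be M-stationary. Kalmoun [8] showed that even local minimizers of the gap penalty can tend to a strict local maximizer of (1.1). Each of these results concerns a given formulation. They leave open which AKKT points are caused by the formulation, which belong to the problem itself, and whether a best formulation exists.

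**Our contributions.** We answer these questions in terms of the weak slope $|df|$ of $f$ on $\Theta$, introduced in [9, 10] and independently in [11, 12]. It measures how fast $f$ can be decreased by a continuous deformation of $\Theta$, and its zeros are called critical points. Suppose that $f$ is locally Lipschitz and that $\Theta$ is a closed neighborhood retract. We consider all locally Lipschitz reformulations $R$ whose auxiliary variables range over convex, locally bounded sets (Definition 3.1). Each has an AKKT residual $\rho_R$, defined with the Clarke subdifferential, which vanishes exactly at its AKKT points. Our main result (Theorem 5.2) is the identity

$$\sup_R\ \rho_R(w)=|df|(w)\qquad\text{for all } w\in\Theta, \tag{1.2}$$

together with the existence of one $C^\infty$ reformulation whose AKKT points are exactly the critical points. Thus there is a strongest AKKT condition for (1.1), and it is topological. No monotonicity, partial calmness or constraint qualification is assumed.

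If $f$ is $C^1$, one reformulation attains the supremum in (1.2) at all points (Theorem 5.1). There is also a penalty function, depending only on $\Theta$, that recovers the weak slope of every $C^1$ objective along a fixed sequence of penalty parameters (Theorem 5.3).

We then show that the strongest condition cannot be computed. Criticality is undecidable already when $f$ is linear, $F(x,y)=y-Ax$, and $X$ and $Y$ are unit cubes. Consequently, every algorithm that produces semialgebraic reformulations with rational coefficients leaves a removable AKKT point in infinitely many of these problems (Theorem 6.1).

Several earlier results relate stationarity to topology. Critical points of an unconstrained locally Lipschitz function are Clarke stationary [9], and Campa and Degiovanni [13] developed a subdifferential calculus adapted to the weak slope. For smooth complementarity constraints under a linear independence condition, Jongen, Rückmann and Shikhman [14] identified the C-stationary points as the topologically relevant ones. Homological notions of criticality are provided by the microsupport [15] and by Vichery's subdifferential [16]. Our proof of the inequality "$\le$" in (1.2) uses the pseudo-gradient flows of Chang [17]. The reverse inequality is the main step. It uses extra coordinates to turn a continuous map into an isotopy, an idea that goes back to Klee [18], in a way that resembles sample-and-hold control [19]. To our knowledge, the identity (1.2), the optimal reformulation and the undecidability of criticality are new.

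**Paper organization.** Section 2 collects the tools. Section 3 defines reformulations and their residuals. Section 4 shows that critical points are AKKT points of every reformulation, and Section 5 constructs optimal reformulations. Section 6 proves undecidability, and Section 7 lists some open questions.

## 2. PRELIMINARIES

We write $\mathbb U^\delta(w)$ and $\mathbb B^\delta(w)$ for the open and closed Euclidean balls with center $w$ and radius $\delta$, and $\mathbb B$ for the closed unit ball. The positive part $x_+$ is taken componentwise. "Smooth" means $C^\infty$, and u.s.c. means upper semicontinuous.

The symbol $\partial$ denotes the Clarke subdifferential [20]. For a locally Lipschitz function it is u.s.c., with nonempty compact convex values. It agrees with the basic subdifferential for Clarke regular functions. These include $C^1$ functions and the gap function of a $C^1$ map $F$ over a fixed compact set $Y$.

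Our standing assumption is the following.

**(H)** The function $f$ is locally Lipschitz. The set $\Theta$ is nonempty and closed, and there are an open set $\mathscr O\supset\Theta$ and a continuous map $r:\mathscr O\to\Theta$ with $r(w)=w$ on $\Theta$.

**Remark 2.1.** A retraction $r$ exists for every closed, locally contractible set [21, Section IV.8]. It therefore exists whenever $\Theta$ is closed and $F$, $g$ and $G$ are semialgebraic. It also exists if $X$ is closed and convex and $S$ is single-valued and continuous on $X$. In that case, take $r(x,y)=(x',S(x'))$, where $x'$ is the projection of $x$ onto $X$. The proofs in Sections 4 and 5 use no property of $(f,\Theta)$ other than (H).

**Definition 2.1** ([9, 10]). The *weak slope* $|df|(\bar w)$ of $f$ on $\Theta$ at $\bar w\in\Theta$ is the supremum of the numbers $\sigma\ge0$ for which there are $\delta>0$ and a continuous map $H:(\Theta\cap\mathbb U^\delta(\bar w))\times[0,\delta]\to\Theta$ such that

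$$\|H(u,t)-u\|\le t,\qquad f(H(u,t))\le f(u)-\sigma t. \tag{2.1}$$

The point $\bar w$ is *critical* if $|df|(\bar w)=0$.

It follows directly from the definition that $|df|$ is lower semicontinuous, that local minimizers are critical, and that bi-Lipschitz changes of variables preserve criticality. If $f$ and $f_0$ are $C^1$, the mean value theorem gives

$$|df_0|(w)\ge|df|(w)-\|\nabla f(w)-\nabla f_0(w)\|,\qquad |df|(w)\le\|\nabla f(w)\|. \tag{2.2}$$

We need two standard tools. The first is the pseudo-gradient construction; see [17].

**Lemma 2.1.** *Let $D\subset\mathbb R^N$ be compact, and let $T:D\rightrightarrows\mathbb R^N$ be u.s.c. with nonempty compact convex values. Suppose that $\operatorname{dist}(0,T(p))>\sigma>0$ on $D$. Then there is a smooth, compactly supported vector field $V$ such that $\|V\|\le1$ and $\langle\xi,V(p)\rangle\le-\sigma$ for all $p\in D$ and $\xi\in T(p)$. Every locally Lipschitz function $P$ with $\partial P\subset T$ on $D$ decreases at rate at least $\sigma$ along the trajectories of $V$ while they remain in $D$.*

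*Proof.* Let $\xi_p$ be the element of least norm of $T(p)$, and put $v_p=-\xi_p/\|\xi_p\|$. Then $\langle\xi,v_p\rangle<-\sigma$ for all $\xi\in T(p')$ and all $p'\in D$ near $p$. A smooth partition of unity combines finitely many of the vectors $v_p$ into $V$. The last assertion holds because $\frac{d}{dt}P(p(t))\le\max_{\xi\in\partial P(p(t))}\langle\xi,\dot p(t)\rangle$ for almost every $t$. ∎

**Lemma 2.2** (Cellina; see [22, Section 1.12]). *Let $Q$ be a metric space, and let $\Lambda:Q\rightrightarrows\mathbb R^l$ be u.s.c. with nonempty convex values. For every $\varepsilon>0$, there is a continuous map $Q\to\mathbb R^l$ whose graph lies in the $\varepsilon$-neighborhood of $\operatorname{gph}\Lambda$.*

## 3. ONE-LEVEL REFORMULATIONS

In this section, we specify the formulations that we compare. Consider a program

$$\min_{w,s}\ \hat f(w,s)\quad\text{subject to}\quad c_i(w,s)\le0,\ \ i=1,\dots,J, \tag{$R$}$$

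whose data are locally Lipschitz on an open subset of $\mathbb R^d\times\mathbb R^l$, where $l\ge0$. Let $\Lambda(w)$ be the set of all $s$ for which $(w,s)$ is feasible.

**Definition 3.1.** The program $R$ is a *reformulation* of (1.1) if the following conditions hold:

$(\mathscr R_1)$ $\Lambda(w)\ne\emptyset$ if and only if $w\in\Theta$, and $\hat f(w,s)=f(w)$ for all $s\in\Lambda(w)$;

$(\mathscr R_2)$ $\Lambda$ is locally bounded, with convex values and a closed graph.

The gap reformulation is an example with $l=0$, provided that $\Theta$ is closed and the data and $\varphi_{GF}$ are locally Lipschitz near $\Theta$. The same applies to regularized gap functions and residual functions. Definition 3.1 also covers the KKT reformulation when $G$ is $C^2$ and convex in $y$ and Slater's condition holds. In that case, $\Lambda(w)$ is the set of lower-level multipliers.

**Definition 3.2.** Let $R$ be a reformulation and $\bar w\in\Theta$. Consider all sequences $p^k\to\bar p\in\{\bar w\}\times\Lambda(\bar w)$ and $\lambda^k\in\mathbb R^J_+$ such that $\lambda_i^k=0$ whenever $c_i(\bar p)<0$. The *AKKT residual* $\rho_R(\bar w)$ is the infimum, over these sequences, of

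$$\liminf_{k\to\infty}\ \operatorname{dist}\Big(0,\ \partial\hat f(p^k)+\sum_{i=1}^J\lambda_i^k\,\partial c_i(p^k)\Big).$$

We call $\bar w$ an *AKKT point* of $R$ if $\rho_R(\bar w)=0$.

Since $\Lambda(\bar w)$ is compact, a diagonal argument shows that the infimum is attained. For $C^1$ data, $\bar w$ is therefore an AKKT point exactly when some feasible pair $(\bar w,\bar s)$ satisfies the AKKT condition of [3].

**Example 3.1.** Let $X=[-1,1]$, $Y=[0,1]$, $F(x,y)=y-x$ and $f(x,y)=x$. Then $\Theta=\{(x,x_+):|x|\le1\}$.

For $y>x$, we have $\varphi_{GF}(x,y)=(y-x)y$. Take $w^k=(1/k-1/k^2,\,1/k)$, the multiplier $k$ for the gap constraint, and the multiplier $1$ for $-y\le0$. The gradient of the Lagrangian at $w^k$ is $(0,1/k)$. Hence the origin is an AKKT point of the gap reformulation.

Now describe $\Theta$ by $|x|\le1$ and $(y-x_+)^2\le0$. All subgradients of the last constraint are multiples of vectors $(-t,1)$ with $t\in[0,1]$. The residual at the origin is then at least $1/\sqrt2$. Thus a change of formulation removes this AKKT point.

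## 4. AKKT CONDITIONS AT CRITICAL POINTS

In this section, we prove the inequality "$\le$" in (1.2). We first show that approximate deformations suffice to bound the weak slope from below.

**Lemma 4.1.** *Let $\bar w\in\Theta$ and $\sigma,\delta>0$. Suppose that, for every $\varepsilon>0$, there is a continuous map $H_\varepsilon:(\Theta\cap\mathbb B^\delta(\bar w))\times[0,\delta]\to\Theta$ such that*

$$H_\varepsilon(u,0)=u,\qquad\|H_\varepsilon(u,t)-u\|\le t+\varepsilon,\qquad f(H_\varepsilon(u,t))\le f(u)-\sigma t+\varepsilon .$$

*Then $|df|(\bar w)\ge\sigma$.*

*Proof.* Fix $0<\eta<\min\{1,\sigma\}/2$. For $j\ge0$, put $t_j=2^{-j-2}\delta$ and $H^j=H_{\eta t_{j+1}}$. For $u\in\Theta\cap\mathbb B^{\delta/2}(\bar w)$, define $H(u,0)=u$ and

$$H(u,t)=H^j\big(H^{j+1}(u,t_j-t),\ 2t-t_j\big),\qquad t\in[t_{j+1},t_j].$$

The inner point lies within $2t\le\delta/2$ of $u$, so the composition is defined. At $t=t_j$ with $j\ge1$, both applicable formulas give $H^j(u,t_j)$. The two time arguments add up to $t$, and the two errors add up to at most $2\eta t$. Hence

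$$\|H(u,t)-u\|\le(1+2\eta)t,\qquad f(H(u,t))\le f(u)-(\sigma-2\eta)t .$$

The first estimate gives continuity at $t=0$. Rescaling $t$, we obtain $|df|(\bar w)\ge(\sigma-2\eta)/(1+2\eta)$. Now let $\eta\downarrow0$. ∎

**Theorem 4.1.** *Assume* (H), *and let $R$ be a reformulation. Let $\varphi\ge0$ be locally Lipschitz on the domain of $R$, with zero set $\operatorname{gph}\Lambda$. For every $\bar w\in\Theta$ and every positive sequence $\mu_k\to\infty$, there are points $p^k$ such that*

$$\operatorname{dist}\big(p^k,\{\bar w\}\times\Lambda(\bar w)\big)\to0,\qquad\mu_k\varphi(p^k)\to0,$$

$$\limsup_{k\to\infty}\ \operatorname{dist}\big(0,\partial(\hat f+\mu_k\varphi)(p^k)\big)\le|df|(\bar w).$$

*Proof.* Put $C=\{\bar w\}\times\Lambda(\bar w)$ and $P_k=\hat f+\mu_k\varphi$. Fix $\sigma>|df|(\bar w)$, and fix $\alpha>0$ such that $C+\alpha\mathbb B$ lies in the domain of $R$. By a diagonal argument, it suffices to show that, for all large $k$, the compact set

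$$D_k=\{p\in C+\alpha\mathbb B:\ \mu_k\varphi(p)\le\alpha\}$$

contains a point $p$ with $\operatorname{dist}(0,\partial P_k(p))\le\sigma$. Suppose that this fails for infinitely many $k$, and consider only these indices. Let $V_k$ be the vector field of Lemma 2.1 for $\partial P_k$ on $D_k$.

Let $L\ge1$ be a Lipschitz constant of $\hat f$ on $C+\alpha\mathbb B$. By $(\mathscr R_2)$, the map $\Lambda$ is u.s.c. We can therefore choose $0<\delta\le\alpha/(4L)$ such that the graph of $\Lambda$ over $Q=\Theta\cap\mathbb B^\delta(\bar w)$ lies in $C+\frac\alpha4\mathbb B$. The functions $\varphi$ and $\hat f(u,s)-f(u)$ vanish on this compact graph. Lemma 2.2 thus gives continuous maps $s_k:Q\to\mathbb R^l$ such that, for all $u\in Q$,

$$(u,s_k(u))\in C+\tfrac\alpha2\mathbb B,\qquad\mu_k\varphi(u,s_k(u))\le\tfrac1k,\qquad\hat f(u,s_k(u))\le f(u)+\tfrac1k .$$

Let $p_k(u,t)$, $0\le t\le\delta$, be the trajectory of $V_k$ that starts at $(u,s_k(u))$. It remains in $C+\frac{3\alpha}4\mathbb B$. As long as it stays in $D_k$, we have

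$$P_k(p_k(u,t))\le P_k(p_k(u,0))-\sigma t,$$

and hence $\mu_k\varphi(p_k(u,t))\le1/k+L\delta$. For large $k$, this bound is smaller than $\alpha$. The trajectory therefore stays in $D_k$ on all of $[0,\delta]$, and

$$\hat f(p_k(u,t))\le f(u)-\sigma t+2/k. \tag{4.1}$$

The sets $D_k$ lie in a fixed compact set, and $\varphi\le\alpha/\mu_k$ on $D_k$. Hence their points approach $\operatorname{gph}\Lambda$ uniformly. For large $k$, their $w$-components lie in $\mathscr O$, and

$$\varepsilon_k:=\max_{(w,s)\in D_k}\big(\|r(w)-w\|+|f(r(w))-\hat f(w,s)|\big)\to0 .$$

Let $w_k(u,t)$ be the $w$-component of $p_k(u,t)$. By (4.1) and $\|V_k\|\le1$, the map $(u,t)\mapsto r(w_k(u,t))$ satisfies the conditions of Lemma 4.1 with $\varepsilon=\varepsilon_k+2/k$. Thus $|df|(\bar w)\ge\sigma$, a contradiction. ∎

**Corollary 4.1.** *Under* (H), *every reformulation satisfies $\rho_R\le|df|$ on $\Theta$. In particular, every critical point is an AKKT point of $R$. Its AKKT sequences can be chosen so that $\sum_i\lambda_i^k|c_i(p^k)|\to0$.*

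*Proof.* Apply Theorem 4.1 with $\varphi=\sum_i(c_i)_+^2$, and pass to a subsequence along which $p^k\to\bar p$. Put $\lambda_i^k=2\mu_k(c_i(p^k))_+$. If $c_i(\bar p)<0$, then $\lambda_i^k=0$ for large $k$. The sum and chain rules give

$$\partial(\hat f+\mu_k\varphi)(p^k)\subset\partial\hat f(p^k)+\sum_i\lambda_i^k\,\partial c_i(p^k).$$

Finally, $\sum_i\lambda_i^k|c_i(p^k)|=2\mu_k\varphi(p^k)\to0$. ∎

**Remark 4.1.** The last property in Corollary 4.1 is the complementarity requirement of [4]. Suppose also that $f$, $g$, $F$ and $G$ are $C^1$, and that the compactness and lower-level regularity hypotheses of [1, Theorem 5.1] hold around each point of $\Theta$. We may then apply Corollary 4.1 to the gap reformulation and insert the estimate for $\partial\varphi_{GF}$ recalled in [1, Theorem 4.1]. Along a subsequence, this gives conditions $(\mathscr A_0)$–$(\mathscr A_6)$ of [1] at every critical point.

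**Example 4.1.** In Example 3.1, replace the objective by $f(x,y)=x-2y$, which equals $-|x|$ on $\Theta$. The origin is critical. Indeed, for small $t>0$, a deformation (2.1) with $\sigma>0$ would map an arc through the origin to a connected subset of $\Theta\setminus\{0\}$ that meets both branches. So this strict local maximizer is an AKKT point of every reformulation.

The example also explains our use of the Clarke subdifferential. With the basic subdifferential and the constraint $\operatorname{dist}(\cdot,\Theta)\le0$, the AKKT condition would require $-\nabla f=(-1,2)$ to be a basic normal to $\Theta$ at the origin, which it is not.

## 5. OPTIMAL REFORMULATIONS

In this section, we construct a reformulation that removes every noncritical point. The deformations in (2.1) are only continuous and need not be injective, so they need not come from a flow. We realize one step of such a deformation by an isotopy in a larger space, in which $d$ extra variables store the step and one more serves as a clock.

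In Lemma 5.1 and Proposition 5.1, we assume that (H) holds, that $f$ is $C^1$, that $K\subset\mathbb R^d$ is compact, and that

$$\sigma:K\to(0,\infty)\ \text{ is u.s.c.},\qquad\sigma<|df|\ \text{ on }K\cap\Theta. \tag{5.1}$$

The first lemma glues local deformations, as in [10].

**Lemma 5.1.** *Suppose that $K\cap\Theta\ne\emptyset$. For every sufficiently small $\tau>0$, there are $a\in(0,\tau]$, $\varepsilon>0$ and a continuous map $v:N\to\mathbb R^d$, where*

$$N=\{u:\ \operatorname{dist}(u,K)\le3\tau,\ \operatorname{dist}(u,\Theta)\le a\},$$

*such that the following hold whenever $u\in N$ and $\|z-v(u)\|\le\varepsilon$:*

(i) $\|z\|<2\tau$ *and* $\operatorname{dist}(u+z,\Theta)<a/2$;

(ii) $\langle\nabla f(w),z\rangle<-\sigma(w)\|z\|$ *for all $w\in K$ with $\|w-u\|\le2\tau$.*

*Proof.* By (5.1) and compactness, there are points $w_1,\dots,w_I\in K\cap\Theta$, numbers $\delta_i,\sigma_i,\gamma>0$ and maps $H_i$ with the following properties:

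- $H_i$ satisfies (2.1) with rate $\sigma_i$ on $(\Theta\cap\mathbb U^{\delta_i}(w_i))\times[0,\delta_i]$;
- $\sigma+\gamma\le\sigma_i$ on $K\cap\mathbb U^{\delta_i}(w_i)$;
- the set $W=\bigcup_i\mathbb U^{\delta_i/2}(w_i)$ contains $K\cap\Theta$.

Let $\pi_i\ge0$ be continuous functions on $W$ with sum $1$, such that $\pi_i$ vanishes outside $\mathbb U^{\delta_i/2}(w_i)$. Let $\tau<\min_i\delta_i/4$. For $u\in\Theta\cap W$, put $u_0=u$ and

$$u_i=\begin{cases}H_i(u_{i-1},\tau\pi_i(u))&\text{if }\pi_i(u)>0,\\ u_{i-1}&\text{otherwise.}\end{cases}$$

Since $\|u_i-u_{i-1}\|\le\tau\pi_i(u)$, each $u_i$ is well defined and depends continuously on $u$. The map $h(u)=u_I$ takes values in $\Theta$ and satisfies $\|h(u)-u\|\le\tau$. For $w\in K$ with $\|w-u\|\le2\tau$, we have

$$f(h(u))-f(u)\le-\tau\sum_i\pi_i(u)\sigma_i\le-\tau(\sigma(w)+\gamma).$$

For small $\tau$, the mean value theorem and the uniform continuity of $\nabla f$ on $K+\mathbb B$ then give

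$$\langle\nabla f(w),h(u)-u\rangle+\sigma(w)\|h(u)-u\|\le-\tau\gamma/2. \tag{5.2}$$

For small $\tau$, the compact set $N_0=\{u\in\Theta:\operatorname{dist}(u,K)\le3\tau\}$ lies in $W$. As $a\downarrow0$, the sets $N$ decrease to $N_0$. Hence $v(u)=h(r(u))-u$ is defined and continuous on $N$ for small $a$.

By (5.2), the strict inequalities $\|z\|<2\tau$ and (ii) hold for $u\in N_0$ and $z=v(u)$. By compactness and the upper semicontinuity of $\sigma$, they persist for $u\in N$ and $\|z-v(u)\|\le\varepsilon$ when $a$ and $\varepsilon$ are small. Since $u+v(u)\in\Theta$, any such $\varepsilon<a/2$ also gives the rest of (i). ∎

The next proposition is the core of the construction.

**Proposition 5.1.** *Let $O\subset\mathbb R^d\times\mathbb R^{d+1}$ be an open neighborhood of $\Theta\times\{0\}$. There is a smooth function $\chi:\mathbb R^d\times\mathbb R^{d+1}\to[0,1]$ that vanishes on a neighborhood of $\Theta\times\{0\}$, equals $1$ outside $O$, and satisfies*

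$$\|(\nabla f(w),0)+\mu\nabla\chi(w,s)\|\ge\sigma(w) \tag{5.3}$$

*whenever $\mu\ge0$, $w\in K$ and $\nabla\chi(w,s)\ne0$.*

*Proof.* If $K\cap\Theta=\emptyset$, shrink $O$ so that it misses $K\times\mathbb R^{d+1}$. Then (5.3) is void, and any cutoff function will do. Otherwise, choose $\tau$ so small that Lemma 5.1 applies and

$$\|\nabla f(w)\|>\sigma(w)\quad\text{for all }w\in K\text{ with }\operatorname{dist}(w,\Theta)\le4\tau, \tag{5.4}$$

$$\{(w,0):\ w\in K+\mathbb B,\ \operatorname{dist}(w,\Theta)\le4\tau\}\subset O. \tag{5.5}$$

This is possible by (2.2), (5.1) and compactness. Take $a$, $\varepsilon$, $N$ and $v$ from Lemma 5.1.

*Step 1. An isotopy.* By extension and mollification, choose a smooth map $\tilde v:\mathbb R^d\to2\tau\mathbb B$ with $\|\tilde v-v\|\le\varepsilon/2$ on $N$. Fix $\kappa_0\in(0,1)$ with $5\tau\kappa_0\le\varepsilon/2$. Choose smooth functions $\kappa,\lambda,\nu$ on $[0,1]$ such that

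- $\kappa_0\le\kappa\le1$, $\kappa=1$ near $0$, and $\kappa=\kappa_0$ on $[\frac13,1]$;
- $\lambda$ is nondecreasing, $\lambda=0$ on $[0,\frac13]$, and $\lambda=1$ on $[\frac23,1]$;
- $\nu$ is nondecreasing, $\nu=0$ on $[0,\frac23]$, and $\nu=1$ near $1$.

For $q=(u,z_0)\in\mathbb R^{2d}$ and $\theta\in[0,1]$, put

$$z_\theta=\kappa(\theta)z_0+(1-\kappa(\theta))\tilde v(u),\qquad\Phi_\theta(q)=(u+\lambda(\theta)z_\theta,\ z_\theta).$$

Since $\kappa>0$, each $\Phi_\theta$ is a diffeomorphism of $\mathbb R^{2d}$, and its inverse is jointly smooth in the point and in $\theta$. Moreover, $\Phi_\theta$ is the identity for $\theta$ near $0$, and $\Phi_\theta=\Phi_1$ for $\theta\ge\frac23$.

Choose a smooth function $b:\mathbb R^{2d}\to[0,1]$ such that

$$b(u,z)=1\ \text{ if }\operatorname{dist}(u,\Theta)\le\tfrac a2\text{ and }\|z\|\le2\tau,$$

$$b(u,z)=0\ \text{ if }\operatorname{dist}(u,\Theta)\ge a\text{ or }\|z\|\ge3\tau .$$

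If $b(q)>0$, then $\|z_\theta\|\le3\tau$ for all $\theta$. If in addition $u\in N$, then $\|z_1-v(u)\|\le5\tau\kappa_0+\varepsilon/2\le\varepsilon$. By Lemma 5.1(i),

$$b(q)>0,\ u\in N\quad\Longrightarrow\quad\|z_1-v(u)\|\le\varepsilon\ \text{ and }\ b(\Phi_1(q))=1. \tag{5.6}$$

*Step 2. A periodic function.* Define $\Psi$ on $\mathbb R^{2d}\times[0,1]$ by

$$\Psi(\Phi_\theta(q),\theta)=2^\theta\Big[(1-\nu(\theta))\,b(q)+\tfrac12\nu(\theta)\,b(\Phi_1(q))\Big]. \tag{5.7}$$

Then $\Psi(w,z,\theta)=2^\theta b(w,z)$ near $\theta=0$, and $\Psi(w,z,\theta)=2^{\theta-1}b(w,z)$ near $\theta=1$. Hence $\Psi$ is a smooth function on $\mathbb R^d\times\mathbb R^d\times(\mathbb R/\mathbb Z)$. It satisfies $\Psi(w,0,0)=1$ for $w\in\Theta$.

Suppose that $\Psi(w,z,\theta)>0$, and write $(w,z)=\Phi_\theta(q)$. Then either $b(q)>0$, or $\theta>\frac23$ and $b(w,z)>0$. In both cases,

$$\operatorname{dist}(w,\Theta)\le4\tau,\qquad\|z\|\le3\tau. \tag{5.8}$$

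The map

$$(z,\theta)\mapsto s=\big(e^{z^{(1)}}\cos2\pi\theta-1,\ e^{z^{(1)}}\sin2\pi\theta,\ z^{(2)},\dots,z^{(d)}\big),$$

where $z^{(i)}$ are the coordinates of $z$, is a diffeomorphism of $\mathbb R^d\times(\mathbb R/\mathbb Z)$ onto an open subset of $\mathbb R^{d+1}$. It sends $(0,0)$ to $0$. We use $s$ as a coordinate and extend $\Psi$ by zero. By (5.8), the extension $\Psi(w,s)$ is smooth, and $s$ is bounded on its support. In particular, the set

$$E=\{(w,s):\ w\in K,\ \tfrac14\le\Psi(w,s)\le\tfrac13\}$$

is compact.

*Step 3. The gradient of $\Psi$ on $E$.* We claim that, at every point of $E$ where $\nabla_s\Psi=0$, there is a vector $z$ such that

$$\langle\nabla_w\Psi,z\rangle>0,\qquad\langle\nabla f(w),z\rangle<-\sigma(w)\|z\|. \tag{5.9}$$

In particular, $\nabla\Psi\ne0$ on $E$.

Write the point as $(\Phi_\theta(q),\theta)$, with $q=(u,z_0)$. We first check that $b(q)\le\frac12b(\Phi_1(q))$. This is clear if $b(q)=0$. If $b(q)>0$, then $\|w-u\|\le3\tau$, so $u\in N$ and $b(\Phi_1(q))=1$ by (5.6). The bracket in (5.7) is then a convex combination of $b(q)$ and $\frac12$, and it is at most $\frac13$. Hence $b(q)<\frac12$.

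With $q$ fixed, the derivative of the right-hand side of (5.7) with respect to $\theta$ is therefore

$$(\ln2)\,\Psi+2^\theta\nu'(\theta)\big[\tfrac12b(\Phi_1(q))-b(q)\big]>0 .$$

Since $\nabla_s\Psi=0$ and $\lambda\kappa'\equiv0$, the derivative of the left-hand side is $\lambda'(\theta)\langle\nabla_w\Psi,z_\theta\rangle$. Thus $\lambda'(\theta)>0$ and $\langle\nabla_w\Psi,z_\theta\rangle>0$.

It follows that $\frac13<\theta<\frac23$, so $z_\theta=z_1$ and $\nu(\theta)=0$. As $\Psi>0$, we obtain $b(q)>0$, and hence $u\in N$. By (5.6) and Lemma 5.1(i), we have $\|w-u\|\le\|z_1\|<2\tau$. Lemma 5.1(ii) now gives (5.9) with $z=z_1$.

*Step 4. Compression of the extra variables.* We claim that, for all small $\eta>0$,

$$\big\|\big(\nabla f(w)-\mu\nabla_w\Psi(p),\ -\mu\eta^{-1}\nabla_s\Psi(p)\big)\big\|\ge\sigma(w)\qquad\forall p=(w,s)\in E,\ \forall\mu\ge0. \tag{5.10}$$

Suppose that (5.10) fails for sequences $\eta_k\downarrow0$, $p_k\in E$ and $\mu_k\ge0$. Since $\sigma$ is bounded, $\mu_k\nabla_w\Psi(p_k)$ is bounded and $\mu_k\nabla_s\Psi(p_k)\to0$. As $\|\nabla\Psi\|$ has a positive minimum on $E$, the sequence $\mu_k$ is bounded. Along a subsequence, $p_k\to p=(w,s)\in E$ and $\mu_k\to\mu$. Since $\sigma$ is u.s.c.,

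$$\|\nabla f(w)-\mu\nabla_w\Psi(p)\|\le\sigma(w),\qquad\mu\nabla_s\Psi(p)=0 .$$

By (5.4) and (5.8), $\mu\ne0$. Hence $\nabla_s\Psi(p)=0$, and (5.9) gives

$$\langle\nabla f(w)-\mu\nabla_w\Psi(p),z\rangle<-\sigma(w)\|z\|.$$

This contradicts the Cauchy–Schwarz inequality.

*Step 5. The function $\chi$.* Let $\vartheta$ be smooth and nonincreasing, with $\vartheta=1$ on $(-\infty,\frac14]$ and $\vartheta=0$ on $[\frac13,\infty)$. Put $\chi_1(w,s)=\vartheta(\Psi(w,s/\eta))$. This function vanishes near $\Theta\times\{0\}$.

If $w\in K$ and $\nabla\chi_1(w,s)\ne0$, then $(w,s/\eta)\in E$, and $\nabla\chi_1(w,s)$ is a negative multiple of $(\nabla_w\Psi,\eta^{-1}\nabla_s\Psi)$ evaluated at that point. For small $\eta$, (5.10) therefore gives (5.3) for $\chi_1$. By (5.5) and (5.8), we may also take $\eta$ so small that $\chi_1(w,s)=1$ whenever $w\in K+\mathbb B$ and $(w,s)\notin O$.

Finally, choose smooth functions $\chi_0(w,s)$ and $\zeta(w)$ with values in $[0,1]$. We require $\chi_0=0$ near $\Theta\times\{0\}$ and $\chi_0=1$ outside $O$, while $\zeta=1$ near $K$ and $\zeta=0$ outside $K+\mathbb B$. Then $\chi=\zeta\chi_1+(1-\zeta)\chi_0$ has all the stated properties. ∎

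We now sum such functions over a shrinking sequence of neighborhoods.

**Theorem 5.1.** *Assume* (H), *and let $f$ be $C^1$. There is a smooth function $\varphi:\mathbb R^d\times\mathbb R^{d+1}\to[0,\infty)$ with zero set $\Theta\times\{0\}$ such that the reformulation $R$ given by*

$$\min_{w,s}\ f(w)\quad\text{subject to}\quad\varphi(w,s)\le0$$

*satisfies $\rho_R(w)=|df|(w)$ for all $w\in\Theta$.*

*Proof.* Let $\mathscr B$ consist of the empty set and the closed balls of $\mathbb R^d$ with rational center and radius. Enumerate as $(B_i,\alpha_i)$, $i\ge1$, all pairs with $B_i\in\mathscr B$ and rational $\alpha_i>0$ such that $|df|>\alpha_i$ on $B_i\cap\Theta$. Put

$$K_j=B_1\cup\dots\cup B_j,\qquad\sigma_j(w)=\max\{\alpha_i:\ i\le j,\ w\in B_i\}.$$

These data satisfy (5.1). Let $O_1$ be the whole space. Given $O_j$, let $\chi_j$ be the function of Proposition 5.1 for $K_j$, $\sigma_j$ and $O_j$, and put

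$$O_{j+1}=\operatorname{int}\{\chi_j=0\}\cap\{p:\ \operatorname{dist}(p,\Theta\times\{0\})<1/j\}. \tag{5.11}$$

The sets $O_j$ decrease to $\Theta\times\{0\}$, and $\nabla\chi_j$ vanishes outside $O_j\setminus O_{j+1}$.

Choose $\varepsilon_j>0$ so small that all derivatives of $\varepsilon_j\chi_j$ of order at most $j$ are bounded by $2^{-j}$ on $j\mathbb B$. Then $\varphi=\sum_j\varepsilon_j\chi_j$ is smooth, and its zero set is $\Theta\times\{0\}$. At each point, at most one term has a nonzero gradient.

Let $\bar w\in\Theta$, and let $\alpha$ be rational with $0<\alpha<|df|(\bar w)$. By lower semicontinuity, there is an index $i$ with $\alpha_i=\alpha$ and $\bar w\in\operatorname{int}B_i$. Consider $(w,s)\in O_i$ with $w\in B_i$. Either $\nabla\varphi(w,s)=0$, or $\nabla\varphi(w,s)=\varepsilon_j\nabla\chi_j(w,s)\neq0$ for some $j\ge i$. By (5.3),

$$\|(\nabla f(w),0)+\mu\nabla\varphi(w,s)\|\ge\min\{\alpha,\|\nabla f(w)\|\}\qquad\forall\mu\ge0 .$$

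Since $\|\nabla f(\bar w)\|>\alpha$ by (2.2), we obtain $\rho_R(\bar w)\ge\alpha$. Thus $\rho_R\ge|df|$, and Corollary 4.1 gives equality. ∎

Our main result follows.

**Theorem 5.2.** *Assume* (H). *Then $\sup_R\rho_R(w)=|df|(w)$ for every $w\in\Theta$, where $R$ ranges over all reformulations. Moreover, there is a reformulation $R^*$ with $d+3$ auxiliary variables, a linear objective and one smooth constraint such that, for every $w\in\Theta$, the following are equivalent:*

(a) *$w$ is critical;*

(b) *$w$ is an AKKT point of every reformulation;*

(c) *$w$ is an AKKT point of $R^*$.*

*Proof.* For $\varepsilon>0$, consider the closed set $\Theta_\varepsilon=\{(w,\varepsilon f(w)):w\in\Theta\}\subset\mathbb R^{d+1}$ and the linear objective $(w,t)\mapsto t/\varepsilon$. They satisfy (H), with the retraction $(w,t)\mapsto(r(w),\varepsilon f(r(w)))$. Applying Theorem 5.1 to them, we obtain a program $R_\varepsilon$. It is a reformulation of (1.1), with $\Lambda(w)=\{(\varepsilon f(w),0)\}\subset\mathbb R\times\mathbb R^{d+2}$ for $w\in\Theta$.

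Let $L$ be a Lipschitz constant of $f$ near $w$. A deformation (2.1) lifts to $\Theta_\varepsilon$, and the lift increases displacements by a factor of at most $\sqrt{1+\varepsilon^2L^2}$. Theorem 5.1 and Corollary 4.1 therefore give

$$\frac{|df|(w)}{\sqrt{1+\varepsilon^2L^2}}\le\rho_{R_\varepsilon}(w)\le\sup_R\rho_R(w)\le|df|(w).$$

Letting $\varepsilon\downarrow0$ proves the identity. The same inequalities prove the equivalences with $R^*=R_1$. ∎

**Remark 5.1.** Let $A\subset\Theta$ be any set of desirable points, such as the KKT points of [1] or the local minimizers. Under (H), some reformulation has all of its AKKT points in $A$ if and only if $A$ contains all critical points. By Corollary 4.1, adding the complementarity requirement of [4] does not change this criterion.

The function in Theorem 5.1 depends on $f$. If the penalty parameters are prescribed, as in Theorem 4.1, one function serves all $C^1$ objectives.

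**Theorem 5.3.** *Let $\Theta$ be as in* (H). *There are a smooth function $\varphi\ge0$ on $\mathbb R^d\times\mathbb R^{d+1}$ with zero set $\Theta\times\{0\}$ and a sequence $\mu_j\to\infty$ such that, for every $C^1$ function $f$ and every $\bar w\in\Theta$,*

$$|df|(\bar w)=\min\Big\{\limsup_{j\to\infty}\|\nabla(f+\mu_j\varphi)(p^j)\|:\ p^j\to(\bar w,0),\ \sup_j\mu_j\varphi(p^j)<\infty\Big\}.$$

*Proof.* Consider all triples $(B,\alpha,\xi)$, with $B\in\mathscr B$, rational $\alpha>0$ and $\xi\in\mathbb Q^d$, such that the weak slope of $\langle\xi,\cdot\rangle$ exceeds $\alpha$ on $B\cap\Theta$. List them as $(B_j,\alpha_j,\xi_j)$ so that each occurs infinitely often. Define $\chi_j$ by Proposition 5.1 for the objective $\langle\xi_j,\cdot\rangle$, with $K=B_j$, $\sigma\equiv\alpha_j$, and $O_j$ as in (5.11).

Put $\varepsilon_0=\mu_0=1$. Choose $\varepsilon_j\le\varepsilon_{j-1}$ as in the proof of Theorem 5.1, and so small that $\mu_{j-1}\varepsilon_j\|\nabla\chi_j\|\le2^{-j}$ on $j\mathbb B$. Set $\mu_j=j/\varepsilon_j$ and $\varphi=\sum_j\varepsilon_j\chi_j$. The sequence $\mu_j$ increases to infinity.

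Suppose that $\|p\|\le j$ and $\mu_j\varphi(p)<j$. Then $\chi_j(p)<1$, so $p\in O_j$, and all $\chi_i$ with $i<j$ vanish near $p$. Hence

$$\|\mu_j\nabla\varphi(p)-j\nabla\chi_j(p)\|\le\sum_{i>j}2^{-i}=2^{-j}. \tag{5.12}$$

Let $p^j$ be a sequence as in the statement, and suppose that $|df|(\bar w)>0$. Take a rational $\alpha>0$ and $\eta>0$ with $\alpha+\eta<|df|(\bar w)$. Choose $\xi\in\mathbb Q^d$ and $B\in\mathscr B$ with $\bar w\in\operatorname{int}B$ such that $\|\nabla f-\xi\|\le\eta$ on $B$ and $|df|>\alpha+\eta$ on $B\cap\Theta$. By (2.2), the triple $(B,\alpha,\xi)$ is in the list, and $\|\xi\|>\alpha$. For all large $j$ at which this triple occurs, (5.3) and (5.12) give

$$\|\nabla(f+\mu_j\varphi)(p^j)\|\ge\|(\xi,0)+j\nabla\chi_j(p^j)\|-\eta-2^{-j}\ge\alpha-\eta-2^{-j}.$$

Thus the upper limit is at least $|df|(\bar w)$, and this is trivially true when $|df|(\bar w)=0$. Theorem 4.1 provides a sequence for which equality holds. ∎

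The variables $s$ in Theorem 5.1 vanish at every feasible point. The next example shows that they cannot be omitted.

**Example 5.1.** Let $e\in\mathbb R^3$ be a unit vector. Let $\gamma:\mathbb R\to\mathbb R^3$ be injective and piecewise linear, with $\gamma(a)=ae$ for $|a|\ge1$, and suppose that $\gamma([-1,1])$ is an arc in $\mathbb B$ tied in a trefoil knot. Put

$$\Xi(a,y)=\begin{cases}(y\,\gamma(a/y),\,y)&\text{if }y>0,\\ (ae,\,y)&\text{if }y\le0,\end{cases}\qquad\Theta=\Xi(\mathbb R^2)\subset\mathbb R^4,\qquad f(x,y)=-y .$$

The set $\Theta$ is a finite union of polyhedral cones, so (H) holds. It is the feasible set of (1.1) for $X=\mathbb R^3$, $Y(x)=\mathbb R$ and $F=\operatorname{dist}(\cdot,\Theta)$. The map $\Xi$ is a Lipschitz homeomorphism onto $\Theta$. The deformation $\Xi(a,y)\mapsto\Xi(a,y+t)$ shows that there are no critical points.

Nevertheless, *the origin is an AKKT point of every reformulation with $l=0$ and $\hat f=f$.* Suppose otherwise, and put $\varphi=\sum_i(c_i)_+^2$. Then there are $\sigma\in(0,1)$ and $\delta>0$ such that

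$$\operatorname{dist}(0,\nabla f+\mu\,\partial\varphi(w))>\sigma\qquad\forall\mu\ge0,\ \forall w\in2\delta\mathbb B .$$

The cone $\Theta$ meets the boundary of $\{\|x\|\le2,\ |y|\le1\}$, which is a $3$-sphere, in a trefoil knot. Hence the fundamental group of $\mathbb R^4\setminus\Theta$ is not abelian. Choose two based loops that do not commute, and scale them into $\mathbb U^{\sigma\delta}(0)$. Fix $\mu>0$ so large that $\varphi>\delta/\mu$ on both loops.

Apply Lemma 2.1 to $T(w)=-\nabla f-[0,\mu]\,\partial\varphi(w)$ on $2\delta\mathbb B$, and move the loops along the flow for time $\delta$. They remain in $2\delta\mathbb B$, and both $f$ and $f+\mu\varphi$ increase at rate at least $\sigma$. Since $f$ increases at rate at most $1$, the function $\varphi$ drops by at most $\delta/\mu$. So the loops never meet $\Theta$. They end in

$$\{f>0\}\setminus\Theta=(\mathbb R^3\setminus\mathbb Re)\times(-\infty,0),$$

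whose fundamental group is $\mathbb Z$. Hence they commute, a contradiction.

## 6. UNDECIDABILITY OF THE OPTIMAL AKKT CONDITION

In this section, we show that criticality cannot be tested by an algorithm, even for very simple instances of (1.1).

Let $\Gamma$ be a graph on $\{1,\dots,n\}$ that is not complete, and let $\mathscr E$ be the set of its nonadjacent pairs $(i,j)$ with $i<j$. The clique complex of $\Gamma$ is realized by

$$\Delta=\Big\{x\in\mathbb R^n_+:\ \sum_ix_i=1,\ \ x_ix_j=0\ \ \forall(i,j)\in\mathscr E\Big\}.$$

Let $P(\Gamma)$ be problem (1.1) with $X=[0,1]^n$, $Y(x)=[0,1]^{\mathscr E}$ and

$$F_{ij}(x,y)=y_{ij}-x_i+x_j,\qquad f(x,y)=-\sum_{i=1}^nx_i+(n+1)\sum_{(i,j)\in\mathscr E}(x_i-y_{ij}).$$

The lower level is strongly monotone, with the unique solution $y_{ij}=(x_i-x_j)_+$. Thus (H) holds by Remark 2.1.

**Proposition 6.1.** *The origin is a critical point of $P(\Gamma)$ if and only if $\Delta$ is not contractible.*

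*Proof.* The projection $\Theta\to X$ is bi-Lipschitz. We may therefore work on $X$ with the reduced objective

$$\psi(x)=-\ell(x)+(n+1)\sum_{(i,j)\in\mathscr E}\min\{x_i,x_j\},\qquad\ell(x)=\sum_ix_i .$$

For $x\in\mathbb R^n_+$, put $M(x)=\max_{(i,j)\in\mathscr E}\min\{x_i,x_j\}$. Let $\mathbf 1=(1,\dots,1)$. The point $(x-M(x)\mathbf 1)_+$ lies in the cone $\mathscr C=\mathbb R_+\Delta$. On this cone, $M=0$ and $\psi=-\ell$.

Suppose first that the origin is not critical, and let $H$ satisfy (2.1) for $\psi$ on $X$ with $\sigma,\delta>0$. If $\psi(x)<0$, then $(n+1)M(x)<\ell(x)$, so $(x-M(x)\mathbf 1)_+\ne0$. Dividing this vector by the sum of its coordinates defines a continuous map $\Pi:\{x\in X:\psi(x)<0\}\to\Delta$.

Fix $0<\alpha<\min\{1,\delta\}$. Then $\Pi(\alpha u)=u$ for $u\in\Delta$. Consider the homotopies

$$u\mapsto\Pi(H(\alpha u,t)),\quad t\in[0,\delta],\qquad\text{and}\qquad u\mapsto\Pi(H(\beta u,\delta)),\quad\beta\in[0,\alpha].$$

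They are well defined, because $\psi$ is negative at every argument of $\Pi$. Together they join the identity of $\Delta$ to a constant map. Thus $\Delta$ is contractible.

Conversely, let $h:\Delta\times[0,1]\to\Delta$ be continuous, with $h(\cdot,0)\equiv u_0$ and $h(\cdot,1)$ equal to the identity. For $x\in\mathscr C\setminus\{0\}$ and $t>0$, put

$$H_0(x,t)=(\ell(x)+t)\;h\Big(\frac{x}{\ell(x)},\ \min\Big\{1,\frac{\ell(x)}t\Big\}\Big),$$

and set $H_0(0,t)=tu_0$ and $H_0(x,0)=x$. If $\ell(x)\ge t>0$, then $H_0(x,t)=x+tx/\ell(x)$. If $\ell(x)<t$, then $\|H_0(x,t)\|+\|x\|\le3t$. In all cases,

$$H_0(x,t)\in\mathscr C,\qquad\|H_0(x,t)-x\|\le3t,\qquad\psi(H_0(x,t))=\psi(x)-t .$$

The displacement bound gives continuity at $t=0$. The uniform continuity of $h$ gives continuity at $x=0$ for $t>0$.

For $x\in\mathbb R^n_+$ and $t\ge0$, put $a=\min\{t,M(x)\}$ and $x'=(x-a\mathbf 1)_+$. Passing from $x$ to $x'$ lowers $\ell$ by at most $na$. It lowers the largest of the terms $\min\{x_i,x_j\}$ by $a$ and increases none of them. Hence $\psi(x')\le\psi(x)-a$. Define

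$$H(x,t)=\begin{cases}x'&\text{if }t\le M(x),\\ H_0(x',t-a)&\text{if }t\ge M(x).\end{cases}$$

This map is continuous and takes values in $X$ for small $x$ and $t$. It satisfies $\|H(x,t)-x\|\le(\sqrt n+3)t$ and $\psi(H(x,t))\le\psi(x)-t$. Hence the origin is not critical. ∎

We use the fact that *no algorithm decides whether a given finite simplicial complex is contractible.* It follows from Novikov's work on the recognition of spheres; see [23] and the appendix of [24].

**Theorem 6.1.** (a) *No algorithm decides, given $\Gamma$, whether the origin is an AKKT point of every reformulation of $P(\Gamma)$.*

(b) *Suppose that an algorithm assigns to each $\Gamma$ a reformulation of $P(\Gamma)$ whose data are semialgebraic and are described by polynomials with rational coefficients. Then, for infinitely many $\Gamma$, the origin is an AKKT point of this reformulation, but not of some smooth reformulation.*

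*Proof.* (a) Given a finite simplicial complex with at least two vertices, let $\Gamma$ have its nonempty faces as vertices, two of them being adjacent if one contains the other. This graph is not complete, and $\Delta$ is the barycentric subdivision of the complex. By Theorem 5.2 and Proposition 6.1, an algorithm as in (a) would decide contractibility.

(b) The Clarke subdifferential is the convex hull of the limits of gradients. By Carathéodory's theorem, a first-order formula for its graph can be computed from a formula for the function. Thus $\rho_R(0)=0$ is a computable sentence in the theory of the real field, and it is decidable by Tarski's theorem [25].

By Corollary 4.1, this sentence is true whenever the origin is critical. If it were true for only finitely many other graphs, we could store those graphs in a table and decide criticality, contrary to (a). Hence, for infinitely many $\Gamma$, the origin is an AKKT point of the computed reformulation without being critical. For these graphs, the reformulation $R^*$ of Theorem 5.2 removes it. ∎

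**Remark 6.1.** For the problems $P(\Gamma)$, local minimality, the usual C-, M- and S-stationarity conditions, and the AKKT conditions of the gap, regularized gap and KKT reformulations are all decidable by Tarski's theorem. None of them is therefore equivalent to the optimal AKKT condition.

## 7. CONCLUSION

For a locally Lipschitz objective on a closed neighborhood retract, we showed that the supremum of the AKKT residuals over the reformulations of Definition 3.1 is the weak slope. Critical points are AKKT points of all these reformulations, and a single smooth reformulation has no others. Criticality is undecidable even for strongly monotone affine lower levels.

The optimal reformulation is an existence result and is not proposed as a numerical method. Three questions remain open. The first is whether one reformulation can be optimal for all $C^1$ objectives in the sense of Definition 3.2; Theorem 5.3 gives this only for whole sequences with prescribed penalty parameters and bounded penalty terms. The second is whether every semialgebraic problem has an optimal semialgebraic reformulation, although by Theorem 6.1 no algorithm could always find one. The third is the least number of auxiliary variables needed in Theorem 5.1.
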